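\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\gI}{\gamma_{\mathrm{IF}}}
\newcommand{\gE}{\gamma_{\mathrm{ESF}}}
\newcommand{\gS}{\gamma_{\mathrm{SF}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The sample size cost of a bounded sensitivity function:\\ a four-thirds law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a functional has a bounded influence function and can be estimated to accuracy $\eps$ from $m$ observations, uniformly over all distributions. We prove that accuracy $O(\eps)$ can be reached from $m^{4/3}$ observations by an estimator whose sensitivity function is bounded on every sample, up to logarithmic factors in $m$ and in the size of the sample space. For rank statistics the result holds on $\mathbb{R}^p$. The exponent $4/3$ is optimal, and it remains optimal if only the expected sensitivity function has to be bounded.
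\end{abstract}

\section{Introduction}
Robust statistics has several ways to measure what one observation can do to an estimate \cite{Hampel74,Hampel86}. Hampel's influence function (\textit{IF}) belongs to a functional $R$ and a distribution $F$:
\[
\mathrm{IF}(x,R,F)=\lim_{t\downarrow0}\frac{R[(1-t)F+t\delta_x]-R(F)}{t}.
\]
Tukey's sensitivity function (\textit{SF}) belongs to an estimator and a sample, with empirical distribution $F_n$:
\[
\mathrm{SF}(x,R_n,F_n)=(n+1)\left[R_{n+1}(X_1,\dots,X_n,x)-R_n(X_1,\dots,X_n)\right].
\]
Zhang (2024) placed between them the expected sensitivity function (\textit{ESF}), which is the mean of the \textit{SF} under $F$, and its large-sample limit, the \textit{AESF} \cite{Zhang}. That paper computes the \textit{AESF} of Kendall's, Spearman's and Chatterjee's \cite{Chatterjee} correlations. It suggests basing gross-error sensitivity and B-robustness on the expected sensitivity, and it asks when the three notions are equivalent.

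We study the finite-sample form of this question for the property that defines B-robustness, namely boundedness. One direction is easy. A bounded \textit{SF} gives a bounded \textit{ESF}, and a bounded \textit{ESF} forces the limiting functional to have bounded influence. In the other direction, the plug-in estimator $R(F_n)$ of a bounded-influence functional does have a bounded \textit{SF}. But it can be much less accurate than the best estimator, and the bias corrections that improve it need not preserve the bound. So suppose that $R$ has bounded influence, and that some method estimates it to accuracy $\eps$ from $m$ observations. How many observations does an estimator of similar accuracy need if its \textit{ESF}, or its \textit{SF}, must be bounded?

We show that in the worst case the answer to both questions is $m^{4/3}$, up to logarithmic factors. The upper bound assumes no smoothness, symmetry or additive form of the functional. The lower bound holds for a polynomial functional, whose plug-in estimator satisfies $\mathrm{SF}\to\mathrm{AESF}=\mathrm{IF}$ at every distribution. Thus agreement in the limit can hide a polynomial cost in sample size.

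Minimax risk under a bound on the sensitivity has recently been studied by Chakraborty, Luo and Barber \cite{CLB} and, for the Gaussian mean, by Iverson et al.\ \cite{IKMS}. The closest general results compare an adversary who contaminates the distribution with one who contaminates the sample after seeing it \cite{BLMT,BV}. Blanc and Valiant \cite{BV} showed that a procedure that resists the first adversary with $m$ observations can be made to resist the second with $O(m^4\log^2|\X|)$ observations, where $\X$ is the sample space. Their theorem covers arbitrary tasks and models, at one prescribed level of contamination. For the particular task of testing a Gaussian mean, Canonne et al.\ \cite{CHLLN}, building on Narayanan \cite{Narayanan}, found a gap with exponent $4/3$ between the two adversaries. Our lower-bound example is modelled on theirs. What it adds is a functional that is estimable over all distributions, and a bound that applies to the \textit{ESF}. Our main contribution is the upper bound, which says that no bounded-influence functional has a larger gap.

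Section 2 defines the three sensitivities, gives elementary examples and states the main theorems. Section 3 treats rank statistics, contaminated samples and privacy. Section 4 concludes, and the proofs are in the Appendix.

\section{Three gross-error sensitivities}
Throughout, $R$ is a real functional defined on all distributions on $\X$, and estimators are symmetric in the observations. The risk of an estimator is
\[
r(R_n)=\sup_F\E_F|R_n-R(F)|.
\]
We write $\TV(F,G)=\sup_A|F(A)-G(A)|$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

\subsection{Definitions and elementary examples}
We measure each function by its largest range in $x$:
\begin{align*}
\gI(R)&=\sup_{F\ne G}\frac{|R(F)-R(G)|}{\TV(F,G)},\\
\gE(R_n)&=n\sup_{F,x,x'}\E_F\left[R_n(X_1,\dots,X_{n-1},x)-R_n(X_1,\dots,X_{n-1},x')\right],\\
\gS(R_n)&=n\sup_{x_1,\dots,x_{n-1},x,x'}\left[R_n(x_1,\dots,x_{n-1},x)-R_n(x_1,\dots,x_{n-1},x')\right].
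\end{align*}
For a continuously differentiable functional on a finite space, $\gI(R)$ is the supremum of $\mathrm{IF}(x,R,F)-\mathrm{IF}(x',R,F)$. It is then within a factor of two of Hampel's gross-error sensitivity, maximized over $F$. The definition above does not need differentiability. The other two quantities are the ranges of the \textit{ESF} and the \textit{SF} when the $n$th observation is added.

Nothing is lost by using ranges. If $R_n$ is extended to larger samples by averaging over all subsets of size $n$, then the risk does not increase, and $|\mathrm{SF}|\le\gS(R_n)$ at every sample size from $n$ on. Differentiating $\E_FR_n$ along a segment of distributions gives
\[
\gI(F\mapsto\E_FR_n)\le\gE(R_n)\le\gS(R_n).
\]
Also, the plug-in estimator always has $\gS\le\gI(R)$.

\subsubsection*{Example 1: Kendall's correlation}
Kendall's estimator is a U-statistic of order two with a kernel in $[-1,1]$. Hence $\gS\le4$, and the risk has the optimal order $n^{-1/2}$. Here a bounded \textit{SF} costs nothing.

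\subsubsection*{Example 2: Distance from uniformity}
Let $R(F)$ be the total variation distance from $F$ to the uniform distribution on $k$ points, so that $\gI(R)\le1$. At a small fixed accuracy, the best estimator needs order $k/\log k$ observations and the plug-in estimator needs order $k$ \cite{VV,JHW}. Here a bounded \textit{SF} costs at most a logarithmic factor.

\subsubsection*{Example 3: A truncated Euclidean norm}
On a space of $m^4$ points, let $a=(\sum_xF\{x\}^2)^{1/2}$, $\eta=(\log m)^2/m$ and $R(F)=\min(a,\eta)$. Then $\gI(R)\le2$. The fraction $U$ of tied pairs among $m$ observations has mean $a^2$ and variance at most $4a^3/m+4a^2/m^2$. Therefore
\[
\E|\sqrt U-a|\le2\sqrt{a/m}+2/m.
\]
We use this directly when $a\le2\eta$, and through Markov's inequality when $a>2\eta$. It shows that $\min(\sqrt U,\eta)$ has risk at most $3\sqrt{\eta/m}+2/m=o(\eta)$.

On the other hand, $R(F_n)=\eta$ for every sample of size $n\le\eta^{-2}$, while $R=m^{-2}$ at the uniform distribution. So the plug-in estimator needs more than $m^2/(\log m)^4$ observations to be competitive. Any general exponent below two requires a different estimator.

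\subsection{Relationships between the three sensitivities}
We say that an estimator \emph{reads $b$ bits}, where $b\ge1$, if it depends on each observation only through a fixed measurable code with at most $2^b$ values. Every estimator does so when $|\X|\le2^b$. If rounding the observations to $b$ bits changes $R$ by at most $\eps$, then any estimator can be applied to the rounded data at an extra risk of $\eps$.

\begin{Thm}\label{upper}
Let $\gI(R)\le\gamma$, and let $R_m$ be an estimator that reads $b$ bits and has $r(R_m)\le\eps$. Then for every
\begin{equation}\label{size}
n\ge C\,m^{4/3}\,b^{1/3}(\log2m)^2
\end{equation}
there is an estimator $R_n$ with
\[
r(R_n)\le C\eps\qquad\text{and}\qquad\gE(R_n)\le\gS(R_n)\le C\gamma.
\]
\end{Thm}

No robustness is assumed of $R_m$. By duality, the theorem reduces to showing that $R(F)$ and $R(G)$ are close whenever typical samples from $F$ and $G$ differ in few positions. We thin both samples, and then add random points at the positions where they differ. These points can be chosen so that the two results have almost the same law (Lemma \ref{emulate}). They also reveal so little about the rest of the sample that each result still looks like a mixture of independent samples, to which $R_m$ applies. This works for up to about $n^3/m^3$ differing positions. From about $m$ differing positions on, the plug-in estimator gives the comparison. The two ranges meet at $n=m^{4/3}$.

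The next theorem shows that the exponent is sharp, even for the weaker requirement of a bounded \textit{ESF}, and even if both constants $C$ in the conclusion are allowed to grow slowly.

\begin{Thm}\label{lower}
Let $k$ be sufficiently large, let $k^{-1/3}\le\eta\le(\log k)^{-7}$, and put $\eps=\eta/(\log k)^2$. On a space of $2k$ points there is a polynomial functional $R$, with values in $[0,1]$ and $\gI(R)\le1$, such that:
\begin{itemize}
\item[(i)] some estimator based on at most $Ck(\log k)^2$ observations has risk at most $C\eps$;
\item[(ii)] every estimator $R_n$ with values in $[-k,k]$ that satisfies
\[
\gE(R_n)\le\log k\qquad\text{and}\qquad\sup_F|\E_FR_n-R(F)|\le c\,\eps\log k
\]
has $n\ge ck/\{\eta(\log k)^5\}$.
\end{itemize}
\end{Thm}

To combine the two theorems, consider estimators with values in the range of $R$. Let $N(\eps)$ be the least sample size at which risk $\eps$ is attainable. Define $N_{\mathrm{ESF}}(\eps)$ and $N_{\mathrm{SF}}(\eps)$ in the same way under the constraints $\gE\le C\gI(R)$ and $\gS\le C\gI(R)$, with $C$ as in Theorem \ref{upper}. Taking $\eta=k^{-1/3}$ in Theorem \ref{lower} gives the last sentence of the following corollary.

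\begin{Cor}
For every functional with $\gI(R)<\infty$ on a space of at most $2^b$ points,
\[
N(C\eps)\le N_{\mathrm{ESF}}(C\eps)\le N_{\mathrm{SF}}(C\eps)\le\left\lceil C\,N(\eps)^{4/3}\,b^{1/3}\{\log2N(\eps)\}^2\right\rceil.
\]
There are examples with $N(\eps)\to\infty$ and $b=O(\log N(\eps))$ in which both $N_{\mathrm{ESF}}(C\eps)$ and $N_{\mathrm{SF}}(C\eps)$ equal $N(\eps)^{4/3+o(1)}$.
\end{Cor}

\section{Applications}
\subsection{Rank correlations and other rank statistics}
The \emph{pattern} of a sample in $\mathbb{R}^p$ is the ordering of its observations in each coordinate, including ties. A rank statistic is an estimator that depends only on the pattern. Such a statistic need not read a bounded number of bits, but the four-thirds bound still applies.

\begin{Thm}\label{rank}
Let $\X=\mathbb{R}^p$ and $\gI(R)\le\gamma$, and let $R_m$ be a rank statistic with $r(R_m)\le\eps$. If (\ref{size}) holds with $b=p\log_2(2pm)$, then there is a rank statistic $R_n$ with $r(R_n)\le C\eps$ and $\gS(R_n)\le C\gamma$.
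\end{Thm}

For example, take any bivariate rank correlation $R_m$ with $\gE(R_m)\le\gamma$ whose mean absolute deviation is at most $\eps$ under every $F$. Theorem \ref{rank} applies to the functional $R(F)=\E_FR_m$. It gives a rank correlation based on $O(m^{4/3}(\log m)^{7/3})$ observations that estimates the same quantity to within $C\eps$, and whose \textit{SF} has range at most $C\gamma$ on every sample. In this sense a bound on the expected sensitivity can be converted into a worst-case bound.

\subsection{Contaminated samples and privacy}
Changing $d$ observations moves an estimator by at most $d\,\gS(R_n)/n$. This fact and the Laplace mechanism \cite{DMNS} give the following.

\begin{Cor}
Let $R_n$ be the estimator of Theorem \ref{upper} or Theorem \ref{rank}.
\begin{itemize}
\item[(i)] If an adversary inspects the sample and replaces at most $\delta n$ observations, the expected absolute error is at most $C(\eps+\gamma\delta)$. The same estimator achieves this for all $\delta\in[0,1]$.
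\item[(ii)] Adding Laplace noise of scale $\gS(R_n)/(n\alpha)$ gives an $\alpha$-differentially private estimator with risk at most $C\{\eps+\gamma/(n\alpha)\}$.
\end{itemize}
\end{Cor}

Chaudhuri and Hsu \cite{CH} related gross-error sensitivity to the private approximation of the plug-in value $R(F_n)$. Part (ii) instead compares with the best non-private estimator. The privacy level enters the sample size only through an additive term $\gamma/(\eps\alpha)$.

\section{Discussion and conclusions}
Bounded influence, bounded expected sensitivity and bounded sensitivity are equivalent up to a power $4/3$ of the sample size and logarithmic factors. No smaller power suffices. The whole cost can already occur in the passage from the \textit{IF} to the \textit{ESF}, and it cannot be detected from the limiting functions alone.

The results concern accuracy over all distributions. This is used in the proof, which applies $R_m$ to distributions other than the true one. For estimation within a submodel, larger gaps between the two kinds of adversary are known \cite{BV}. In particular, our theorems do not cover the population version of Chatterjee's correlation, which cannot be estimated uniformly over all distributions (see \cite{BD}).

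Three questions remain open. First, our estimator solves a convex program of exponential size, and we do not know when an efficient construction exists. Second, we do not know whether the factor $b^{1/3}$ can be removed. Third, we have not determined the largest possible gap between $N_{\mathrm{ESF}}$ and $N_{\mathrm{SF}}$.

\section*{Appendix A: Proof of Theorem \ref{upper}}
\subsection*{A.1 Reductions and notation}
By scaling, take $\gamma=1$. Choose one point for each value of the code, and let $F'$ be the image of $F$ under rounding to these points. The estimator $R_m$ has the same law under $F$ and $F'$, so $|R(F)-R(F')|\le2\eps$. We may therefore assume that $|\X|\le2^b$.

Let $\mathcal I$ be the closure of the range of $R$. It is an interval, and after clipping we may assume that $R_m\in\mathcal I$. Its length satisfies
\begin{equation}\label{range}
|\mathcal I|\le\min(1,32m\eps).
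\end{equation}
To see the second bound, suppose that $\TV(F,G)\le1/(4m)$. Under $F^m$, the events $|R_m-R(F)|\le4\eps$ and $|R_m-R(G)|\le4\eps$ have probabilities at least $3/4$ and $1/2$. They intersect, so $|R(F)-R(G)|\le8\eps$. Any two distributions are joined by $4m$ such steps.

For a finite multiset $\omega$, let $h(\omega)$ be the lower median of $R_m$ over its subsamples of size $m$. If $\omega$ has fewer than $m$ points, let $h(\omega)$ be a fixed point of $\mathcal I$. Given $N\ge m$ independent observations from $F$, call a subsample \emph{bad} if $|R_m-R(F)|>4\eps$ on it. The fraction of bad subsamples is a U-statistic with mean at most $1/4$. By Hoeffding's inequality for U-statistics \cite{Hoeffding},
\begin{equation}\label{hoeff}
P(\text{at least half of the subsamples are bad})\le e^{-\lfloor N/m\rfloor/8}.
\end{equation}
Outside this event, $|h-R(F)|\le4\eps$.

If $n\ge8m^2$, the plug-in estimator suffices. Indeed, suppose that fewer than half of the subsamples are bad. A sample of size $m$ from $F_n$ repeats no index with probability at least $15/16$. So $R_m$, computed on that sample, is within $4\eps$ of $R(F)$ with probability more than $1/4$. It is within $4\eps$ of $R(F_n)$ with probability at least $3/4$. Hence $|R(F_n)-R(F)|\le8\eps$, and the risk is at most $8\eps+32m\eps e^{-m}\le20\eps$.

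From now on $n<8m^2$. Put
\[
L=\log n,\qquad K=\lceil4L\rceil,\qquad M=100mL,\qquad\rho=M/n.
\]
None of the constants below depends on the constant in (\ref{size}). By choosing that constant large, we may assume that $m$ is as large as we wish and that
\begin{equation}\label{small}
\rho K\quad\text{and}\quad bM^4K^2/n^3\quad\text{are as small as we wish.}
\end{equation}

Write $\|\sigma\|$ for the total variation norm of a finite signed measure. For a finite measure $\mu$ on $\X$, let $\bar\mu=\mu/\|\mu\|$, defined arbitrarily when $\mu=0$. Let $\Pi(\mu)$ be a Poisson process with intensity $\mu$, regarded as a multiset. Given its size, $\Pi(\mu)$ is an independent sample from $\bar\mu$.

A Poisson or binomial variable with mean at least $M$ is below $M/2$ with probability at most $e^{-M/8}\le n^{-3}$. So (\ref{hoeff}) gives
\begin{equation}\label{acc}
P\{|h(\Pi(\mu))-R(\bar\mu)|>4\eps\}\le2n^{-3}\qquad\text{if }\|\mu\|\ge M.
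\end{equation}
The same bound holds for an independent sample whose size is binomial with parameters $n$ and $\rho$.

\subsection*{A.2 Poisson mixtures}
For a finite signed measure $\sigma$ on $[0,\infty)$, let $\cP\sigma=\int\Poi(\lambda)\,\sigma(d\lambda)$, a signed measure on the nonnegative integers. Then $\cP(\sigma*\sigma')=\cP\sigma*\cP\sigma'$. With $D=\delta_1-\delta_0$,
\[
\Poi(\lambda)=\sum_{j\ge0}\frac{\lambda^j}{j!}D^{*j},\qquad\Ber(\rho)=\delta_0+\rho D.
\]
The first lemma uses the duality between moment matching and polynomial inequalities, familiar from \cite{VV,WY}.

\begin{Lem}\label{signed}
There is a signed measure $\tau$ on $[0,K]$ such that
\[
\int d\tau=0,\qquad\int\lambda\,d\tau=1,\qquad\int(K^{-1}+\lambda)\,d|\tau|\le C,\qquad\|\cP\tau-D\|\le e^{-K}.
\]
\end{Lem}
\begin{proof}
Let $p$ be a polynomial of degree at most $15K$ with $|p(\lambda)|\le K^{-1}+\lambda$ on $[0,K]$. Put $q(\lambda)=\{p(\lambda)-p(0)\}/\lambda$ and $S=\max_{[0,K]}|q|$. Markov's polynomial inequality gives $|q'|\le2(15K)^2S/K=450KS$ on $[0,K]$. For $\lambda\ge1/(900K)$ we have $|q(\lambda)|\le1+2/(K\lambda)\le1801$. Hence $S\le1801+S/2$, and $|p'(0)|\le S\le3602$.

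By the Hahn--Banach and Riesz theorems, there is a measure $\tau$ with $\int(K^{-1}+\lambda)\,d|\tau|\le3602$ such that $\int p\,d\tau=p'(0)$ for all polynomials of degree at most $15K$. Since $\|D\|=2$ and $2e^2<15$,
\[
\|\cP\tau-D\|\le C\sum_{j>15K}\frac{(2K)^j}{j!}\le C\sum_{j>15K}e^{-j}\le e^{-K}.\qedhere
\]
\end{proof}

The next lemma says that a Bernoulli count can be absorbed into mixed Poisson noise whose intensity is usually zero.

\begin{Lem}\label{emulate}
There are nonnegative random variables $W$ and $W'$, with laws $w$ and $w'$, such that
\[
P(W>0)+P(W'>0)\le C\rho K,\qquad\E W+\E W'\le C\rho,\qquad\|\Ber(\rho)*\cP w-\cP w'\|\le e^{-K}.
\]
\end{Lem}
\begin{proof}
Let $\tau=\tau_+-\tau_-$ be the Jordan decomposition, and put $a=\rho\|\tau_-\|=\rho\|\tau_+\|$. Then $a\le C\rho K\le1/2$. Define
\[
w=(1-a)\sum_{j\ge0}(\rho\tau_-)^{*j},\qquad w'=w*(\delta_0+\rho\tau)=(1-a)\delta_0+\rho\,w*\tau_+.
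\]
Both are probability measures with mass at least $1-a$ at zero. Their means are $\E W=\rho\int\lambda\,d\tau_-/(1-a)\le C\rho$ and $\E W'=\E W+\rho$. Finally, $\Ber(\rho)*\cP w-\cP w'=\rho\,\cP w*(D-\cP\tau)$.
\end{proof}

We also need a rough bound for the plug-in estimator. For symmetric functionals, comparisons of this kind go back to Valiant \cite{Valiant}.

\begin{Lem}\label{plugin}
For every $F$, we have $P_F\{|R(F_n)-R(F)|>8\eps+C\rho K\}\le2n^{-3}$.
\end{Lem}
\begin{proof}
Let $\nu$ have density $\rho-\lambda$ on $[0,\rho]$, and put $\sigma=\nu*\tau*\tau$. Taylor's formula gives $\Poi(\rho)-\Ber(\rho)=\cP\nu*D*D$. By Lemma \ref{signed}, the positive measures
\[
\kappa_0=\Poi(\rho)+\cP\sigma_-,\qquad\kappa_1=\Ber(\rho)+\cP\sigma_+
\]
satisfy $\|\kappa_0-\kappa_1\|\le(\rho^2/2)\,5e^{-K}\le n^{-4}$. The same lemma gives $\int\lambda\,d|\sigma|\le C(\rho^3K^2+\rho^2K)\le C\rho^2K$.

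Let $\chi_\pm=\sum_j\lambda_j\delta_{Y_j}$, where the pairs $(\lambda_j,Y_j)$ form a Poisson process with intensity $n\sigma_\pm\otimes F$. Then $\E\|\chi_\pm\|\le CM\rho K$. Independently, take $X_1,X_2,\dots$ from $F$ and $N\sim\Poi(n)$, and set
\[
\mu_0=\rho\sum_{i\le N}\delta_{X_i}+\chi_-,\qquad\mu_1=MF+\chi_+.
\]
By the marking theorem, $\Pi(\mu_i)$ can be generated by taking a Poisson process of pairs $(j,x)$ with intensity $n\kappa_i\otimes F$ and including $j$ copies of each $x$. So the unconditional laws of $\Pi(\mu_0)$ and $\Pi(\mu_1)$ are within $n\|\kappa_0-\kappa_1\|\le n^{-3}$ in total variation.

In particular, each has fewer than $M/2$ points with probability at most $2n^{-3}$. By (\ref{range}) and (\ref{hoeff}), $\E|h(\Pi(\mu_i))-R(\bar\mu_i)|\le4\eps+3n^{-3}$. Consequently
\[
|\E R(\bar\mu_0)-\E R(\bar\mu_1)|\le8\eps+7n^{-3}.
\]
The inequality $\TV(\bar\mu,\bar\mu')\le\|\mu-\mu'\|/\|\mu'\|$, applied with $\mu'=MF_n$ and with $\mu'=MF$, gives
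\[
\E\,\TV(\bar\mu_0,F_n)\le n^{-1/2}+C\rho K,\qquad\E\,\TV(\bar\mu_1,F)\le C\rho K.
\]
Since $n<8m^2$, we have $\sqrt{L/n}\le\rho K$. Therefore $|\E R(F_n)-R(F)|\le8\eps+C\rho K$. The bounded differences inequality, at deviation $\sqrt{3L/(2n)}$, completes the proof.
\end{proof}

\subsection*{A.3 Comparing two nearby samples}
The following lemma is a version of correlation rounding \cite{Montanari,RT}, a technique also used in \cite{BV}. We include the proof because we need the factor $n^{-2}$.

\begin{Lem}\label{pin}
Let $x$ be a random element of $\X^n$, let $U$ be a random variable, and let $F$ be a distribution determined by $U$. Suppose that $\E\,\KL(\law(x\mid U)\,\|\,F^n)\le I$. Let $x'$ be an independent uniform reordering of $x$, and let $1\le s\le n/4$ be an integer. Then there is a $j\le n/2-s$ such that, with $V=(U,x'_1,\dots,x'_j)$ and $H=\law(x'_{j+1}\mid V)$,
\[
\E\,\KL\left(\law(x'_{j+1},\dots,x'_{j+s}\mid V)\,\|\,H^s\right)\le8s^2I/n^2.
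\]
\end{Lem}
\begin{proof}
Put $a_j=\E\,\KL(\law(x'_{j+1}\mid U,x'_1,\dots,x'_j)\,\|\,F)$. Convexity and the chain rule give $\sum_{j<n}a_j\le I$. For any $j$, exchangeability shows that $x'_{j+i+1}$ has law $H$ given $V$. Hence
\[
a_{j+i}-a_j=\E\,\KL\left(\law(x'_{j+i+1}\mid V,x'_{j+1},\dots,x'_{j+i})\,\|\,H\right)\ge0.
\]
It follows that $a_j\le2I/n$ for $j\le n/2$, and that the divergence in the lemma is at most $s(a_{j+s}-a_j)$. Consider $j=0,s,2s,\dots$ with $j+s\le n/2$. There are at least $n/(4s)$ such values, and their increments $a_{j+s}-a_j$ sum to at most $2I/n$. One increment is therefore at most $8sI/n^2$.
\end{proof}

Write $d(x,y)$ for the Hamming distance on $\X^n$, and $\hat F_x$ for the empirical distribution of $x$.

\begin{Lem}\label{key}
There is an absolute constant $C_0$ with the following property. Let $\pi$ be a finitely supported prior on the distributions on $\X$, and put $P_\pi(F,x)=\pi(F)F^n(x)$. Let $(F,x,G,y)$ be random, with the laws of $(F,x)$ and of $(G,y)$ both bounded above by $n^2P_\pi$. Suppose that $d(x,y)$ equals a constant $d$. Then, with positive probability,
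\[
|R(F)-R(G)|\le C_0(\eps+d/n).
\]
\end{Lem}
\begin{proof}
Suppose first that $d\ge MK$, so that $\rho K\le d/n$. By Lemma \ref{plugin}, with probability at least $1-4/n$, both $|R(\hat F_x)-R(F)|$ and $|R(\hat F_y)-R(G)|$ are at most $8\eps+Cd/n$. Since $|R(\hat F_x)-R(\hat F_y)|\le d/n$, the claim follows. Now let $d<MK$.

\emph{Step 1: two multisets with almost the same law.} Let $J=\{i:x_i\ne y_i\}$. Take independent copies $W_i$ and $W_i'$ of the variables in Lemma \ref{emulate}. Let $\omega_0$ keep each entry of $x$ independently with probability $\rho$. Put
\[
\chi=\sum_{i\in J}(W_i\delta_{x_i}+W'_i\delta_{y_i}),\qquad\omega=\omega_0+\Pi(\chi).
\]
Define $\omega'$ in the same way with $x$ and $y$ exchanged.

Condition on $(F,x,G,y)$. An index $i\notin J$ contributes a $\Ber(\rho)$ number of copies of $x_i=y_i$ to either multiset. An index $i\in J$ contributes independent numbers of copies of $x_i$ and $y_i$. Their laws are $\Ber(\rho)*\cP w$ and $\cP w'$ for $\omega$, and the same laws in the opposite order for $\omega'$. By Lemma \ref{emulate}, the conditional laws of $\omega$ and $\omega'$ are within $2de^{-K}\le2n^{-3}$ in total variation.

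It suffices to prove that
\begin{equation}\label{goal}
P\{|h(\omega)-R(F)|\le12\eps+Cd/n\}\ge4/5.
\end{equation}
Indeed, by symmetry the same bound then holds for $(\omega',G)$. It therefore holds for $(\omega,G)$ with $3/4$ in place of $4/5$, and the two events for $\omega$ intersect.

\emph{Step 2: the noise carries little information about $x$.} Let $Z$ list, in order of $i\in J$, the pairs $(x_i,1)$ for which $W_i>0$ and the pairs $(y_i,2)$ for which $W_i'>0$. Given $Z$, the positive weights have fixed laws and are independent of all the other variables. So $\chi$ can be generated from $Z$ with independent randomness.

The list has expected length at most $Cd\rho K$, and its alphabet has at most $2^{b+1}$ letters. Coding it with an end symbol shows that its entropy is at most $2b(1+Cd\rho K)$. This bounds the mutual information between $x$ and $Z$ given $F$. The assumption on the law of $(F,x)$ gives $\E\,\KL(\law(x\mid F)\,\|\,F^n)\le2L$. Adding the two bounds, with $U=(F,Z)$,
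\[
\E\,\KL(\law(x\mid U)\,\|\,F^n)\le2L+2b(1+Cd\rho K)\le I:=CbM^2K^2/n.
\]
The last inequality uses $d<MK$ and $M^2K^2/n\ge L$.

\emph{Step 3: the thinned sample is almost conditionally Poisson.} Apply Lemma \ref{pin} with $s=\lceil2M\rceil$. We may realize $\omega_0$ as $\{x'_{j+1},\dots,x'_{j+S}\}$, where the indices are read cyclically and $S$ is an independent binomial variable with parameters $n$ and $\rho$.

The law of $S$ is within $\rho$ of $\Poi(M)$ in total variation \cite{BH}, and a $\Poi(M)$ variable exceeds $s$ with probability at most $e^{-M/3}$. By Pinsker's inequality and (\ref{small}), the laws of $(V,\omega_0)$ and $(V,\Pi(MH))$ are within
\[
\rho+e^{-M/3}+2s\sqrt I/n\le1/20
\]
in total variation. The pair $(\chi,\Pi(\chi))$ is generated from $Z$, which is part of $V$, with independent randomness. So it can be adjoined to both sides without increasing the distance.

Given $(V,\chi)$, the sum $\Pi(MH)+\Pi(\chi)$ is a Poisson process with intensity $MH+\chi$. The normalization of this intensity is within $\|\chi\|/M$ of $H$ in total variation. Applying (\ref{acc}) to $MH$ and to $MH+\chi$, we obtain
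\[
P\{|h(\omega)-h(\omega_0)|>8\eps+\|\chi\|/M\}\le1/20+4n^{-3}.
\]
Since $\E\|\chi\|\le Cd\rho$, we have $\|\chi\|/M\le20Cd/n$ with probability at least $19/20$. Finally, under $P_\pi$ the multiset $\omega_0$ is an independent sample from $F$ of binomial size. Under the present law we therefore have $|h(\omega_0)-R(F)|\le4\eps$ with probability at least $1-2/n$. These three bounds prove (\ref{goal}).
\end{proof}

\subsection*{A.4 Construction of the estimator}
Let $\mathcal L$ be the set of functions $g:\X^n\to\mathbb R$ with $|g(x)-g(y)|\le C_0d(x,y)/n$. Those with values in $\mathcal I$ form a compact convex set. The Bayes risk is convex and continuous in $g$, and linear in the prior. By the minimax theorem, it suffices to show for every finitely supported $\pi$ that
\[
v(\pi):=\min_{g\in\mathcal L}\sum_{F,x}P_\pi(F,x)\,|R(F)-g(x)|\le C\eps.
\]
We have dropped the restriction to $\mathcal I$ here, because clipping preserves $\mathcal L$ and does not increase the loss.

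Write the absolute value as a maximum over $u(F,x)\in[-1,1]$, and exchange the minimum and the maximum. The inner infimum is $-\infty$ unless $u_+P_\pi$ and $u_-P_\pi$ have equal mass. In that case, Kantorovich duality expresses it through an optimal coupling of their $x$-marginals. Lift this coupling to one of $u_+P_\pi$ and $u_-P_\pi$. For the maximizing $u$, we obtain a positive measure $\Gamma$ on quadruples $(F,x,G,y)$, with both marginals bounded above by $P_\pi$, such that
\[
v(\pi)=\int\{R(F)-R(G)-C_0d(x,y)/n\}\,d\Gamma.
\]
For $0\le d\le n$, let $A_d$ be the set on which $d(x,y)=d$ and the integrand exceeds $C_0\eps$. If $\Gamma(A_d)\ge n^{-2}$, then the normalized restriction of $\Gamma$ to $A_d$ contradicts Lemma \ref{key}. Hence, by (\ref{range}),
\[
v(\pi)\le C_0\eps+(n+1)n^{-2}\cdot32m\eps\le(C_0+64)\eps.
\]
So some $g\in\mathcal L$ with values in $\mathcal I$ has risk at most $(C_0+64)\eps$. Averaging it over permutations gives a symmetric estimator with the same risk bound and $\gS\le C_0$. \qed

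\section*{Appendix B: Proof of Theorem \ref{lower}}
Put $\Lambda=\log k$. After increasing $\eta$ by a factor of at most two, we may assume that $\ell=\eta k$ is an integer. Here $|\cdot|$ denotes the Euclidean norm.

\emph{The functional.} Let $A$ be an $\ell\times k$ matrix with independent $N(0,1/k)$ entries. With probability tending to one, it has two properties.
\begin{itemize}
\item[(a)] Its $\ell$ singular values lie in $[1/2,2]$. This holds because $\ell/k\to0$ \cite{DS}.
\item[(b)] $\sqrt k\,|Av|\le\sqrt{j\ell}+3j\sqrt\Lambda$ for every $v\in\{0,\pm1\}^k$ with $j\ge1$ nonzero entries. By Gaussian concentration, each of these at most $(2k)^j$ vectors fails with probability at most $k^{-9j/2}$.
\end{itemize}
Fix such a matrix. By (b), its columns have norm at most $2\sqrt\eta$. Moreover,
\begin{equation}\label{sparse}
|Av|/\sqrt k\le\sqrt{2\delta\eta}+6\delta\sqrt\Lambda\qquad\text{if }v\in[-1,1]^k\text{ and }\textstyle\sum_i|v_i|\le k\delta.
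\end{equation}
For $k\delta\ge1$, this follows by writing $v$ as a convex combination of vectors in $\{0,\pm1\}^k$ with at most $2k\delta$ nonzero entries. For $k\delta<1$, it follows from (b) with $j=1$.

Let $\X=\{1,\dots,k\}\times\{-,+\}$, and define
\[
z_i(F)=e^{-kF(i,-)}-e^{-kF(i,+)},\qquad S(F)=|Az(F)|/\sqrt k\in[0,2].
\]
If $\TV(F,G)=\delta$, then (\ref{sparse}) applies to $\{z(F)-z(G)\}/2$. For large $k$ this gives
\[
|S(F)-S(G)|\le2\sqrt{2\delta\eta}+12\delta\sqrt\Lambda\le\Lambda\delta+4\eta/\Lambda.
\]
Hence $R^0(F)=\inf_G\{S(G)/\Lambda+\TV(F,G)\}$ has $\gI(R^0)\le1$ and is within $4\eps$ of $S/\Lambda$. Let $R(F)=\E_FR^0(F_{n_0})$, with $n_0$ so large that $|R-R^0|\le\eps$. This is a polynomial with values in $[0,1]$, and
\begin{equation}\label{approx}
\gI(R)\le1,\qquad|R-S/\Lambda|\le5\eps.
\end{equation}

\emph{Proof of (i).} In a sample of size $\Poi(k)$, the cell counts $N(i,\pm)$ are independent. The variables $\mathbf 1\{N(i,-)=0\}-\mathbf 1\{N(i,+)=0\}$ are therefore independent, with means $z_i$ and variances at most one. Let $z+e$ and $z+e'$ be independent averages of $J=\lceil\Lambda^2\rceil$ such vectors. Then
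\[
Y:=\langle A(z+e),A(z+e')\rangle=|Az|^2+Y_1+Y_2,
\]
where $Y_1=\langle Az,A(e+e')\rangle$ and $Y_2=\langle Ae,Ae'\rangle$. By (a), $\E Y_1^2\le8|Az|^2/J$ and $\E Y_2^2\le16\ell/J^2$. Reading $0/0$ as zero,
\[
\E\left|\sqrt{Y_+}-|Az|\right|\le\E|Y_1|/|Az|+\E\sqrt{|Y_2|}\le5\ell^{1/4}/\Lambda.
\]
The condition $\eta\ge k^{-1/3}$ is equivalent to $\ell^{1/4}/\sqrt k\le\eta$. By (\ref{approx}), the estimator $\sqrt{Y_+}/(\Lambda\sqrt k)$ thus has risk at most $10\eps$.

The $2J$ Poisson samples can be formed from $4Jk$ observations, except with probability $e^{-ck}$. In the exceptional case, output zero. Averaging over the Poisson sizes and over the order of the observations proves (i).

\emph{Proof of (ii).} We may assume that $n\le k^2$. Put $n'=\max(n,k\Lambda)$. For $u\in\mathbb R^k$ define
\[
F_u(i,\pm)=\frac{1\pm\sin u_i}{2k},\qquad\theta(u)=\E_{F_u}R_n.
\]
The bound $\gE(R_n)\le\Lambda$ gives $|\partial_i\theta|\le\Lambda/k$ on $\mathbb R^k$. We first show that it also controls the second derivatives.

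The function $\theta$ is entire on $\mathbb C^k$. When $|\mathrm{Im}\,u|\le1$,
\[
\sum_x|F_u(x)|=\frac1k\sum_i\cosh(\mathrm{Im}\,u_i)\le1+\frac{|\mathrm{Im}\,u|^2}{k},\qquad\sum_x|\partial_iF_u(x)|\le\frac2k.
\]
Since $|R_n|\le k$, it follows that $|\partial_i\theta(u)|\le2n\exp(n'|\mathrm{Im}\,u|^2/k)$.

Fix a real $u$ and a real unit vector $v$, and let $f(\zeta)=(k/\Lambda)\,\partial_i\theta(u+\zeta v)$. Then $|f|\le1$ on the real axis. On the strip $|\mathrm{Im}\,\zeta|\le y:=\sqrt{k\Lambda/n'}$, we have $|f|\le k^4=e^{4\Lambda}$. By the three-lines theorem, $|f|\le e^4$ for $|\mathrm{Im}\,\zeta|\le y/\Lambda$. Cauchy's estimate gives $|f'(0)|\le e^4\Lambda/y$. Taking the supremum over $v$,
\begin{equation}\label{hess}
|\nabla\partial_i\theta(u)|\le C\,\frac{\Lambda^{3/2}}{k}\sqrt{\frac{n'}{k}}\qquad(u\in\mathbb R^k).
\end{equation}

Now take $u=\sqrt\eta\,A^{\top}g$, where $g$ is standard normal in $\mathbb R^\ell$. Its covariance matrix $\Sigma=\eta A^\top A$ has rows of norm at most $4\eta^{3/2}$, and diagonal entries at most $4\eta^2$. Gaussian integration by parts and (\ref{hess}) give
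\begin{equation}\label{flat}
|\E\theta(u)-\theta(0)|=\frac12\left|\int_0^1\E\sum_{i,j}\Sigma_{ij}\,(\partial_i\partial_j\theta)(\sqrt t\,u)\,dt\right|\le C(\eta\Lambda)^{3/2}\sqrt{n'/k}.
\end{equation}

The functional moves by more than this unless $n'$ is large. For all real $u_i$,
\[
z_i(F_u)=2e^{-1/2}\sinh(\tfrac12\sin u_i)=e^{-1/2}u_i+O(|u_i|^3).
\]
By (a), $\E|Au|\ge\sqrt\eta\,\E|g|/4\ge\eta\sqrt k/8$. Also $\E(\sum_iu_i^6)^{1/2}\le C\eta^3\sqrt k$. Hence $\E S(F_u)\ge c\eta$, while $S(F_0)=0$. By (\ref{approx}), for large $k$,
\[
\E R(F_u)-R(F_0)\ge c_1\eta/\Lambda=c_1\eps\Lambda
\]
with an absolute constant $c_1>0$. If the bias is at most $c_1\eps\Lambda/4$ everywhere, then the left side of (\ref{flat}) is at least $c_1\eta/(2\Lambda)$. This forces $n'\ge ck/(\eta\Lambda^5)$. Since $\eta\le2\Lambda^{-7}$, this bound exceeds $k\Lambda$ for large $k$, so $n'=n$. \qed

\section*{Appendix C: Proof of Theorem \ref{rank}}
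We keep the notation of Appendix A, with $\gamma=1$. The bounds (\ref{range}), (\ref{hoeff}) and (\ref{acc}) did not use finiteness of $\X$, and $h$ is now a rank statistic.

Redefine $d(x,y)$ as the least size of a set $J$ of indices such that $x$ and $y$ have the same pattern outside $J$. This is a pseudometric bounded by the Hamming distance. A function that is $C_0/n$-Lipschitz for it depends only on the pattern, and has $\gS\le C_0$ after symmetrization.

For each pair $(x,y)$, fix such a set $J$. In each coordinate, the orderings of $x$ and $y$ agree outside $J$. They can therefore be merged into one ordering, with ties allowed, of $n+|J|$ labels: one label for each $i\notin J$, and two for each $i\in J$. The merged pattern can be realized by $x$ together with new points $\tilde y_i$, $i\in J$. It can also be realized by $y$ together with new points $\tilde x_i$, $i\in J$.

Replacing $x_i$ by $\tilde y_i$ for $i\in J$ produces a sample with the pattern of $y$. The estimator $R_m$ has the same law under the empirical distributions of any two samples with the same pattern. Hence
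\begin{equation}\label{rankplug}
|R(\hat F_x)-R(\hat F_y)|\le2\eps+d(x,y)/n.
\end{equation}
If $n\ge8m^2$, take $R_n(y)=\inf_x\{R(\hat F_x)+d(x,y)/n\}$. This is $1/n$-Lipschitz for $d$, and by (\ref{rankplug}) it is within $2\eps$ of the plug-in estimator. The argument in Section A.1 then bounds its risk.

Suppose now that $n<8m^2$. Put $Q=pn^4$ and $\X_0=\{0,\dots,Q\}^p$. We first construct an estimator for distributions on $\X_0$. For $x,y\in\X_0^n$, the new points can be chosen from the grid $\X_1$ of mesh $1/(n+1)$ in $[-1,Q+1]^p$. This grid has $\log_2|\X_1|\le Cb$.

Lemma \ref{key} remains valid, with the following changes to its proof. For $d\ge MK$, use (\ref{rankplug}). For $d<MK$, use $\tilde y_i$ in place of $y_i$ when forming $\omega$, and $\tilde x_i$ in place of $x_i$ when forming $\omega'$. Then $h(\omega)$ and $h(\omega')$ are the same function of the multiplicities of the $n+d$ labels, and Step 1 applies to these multiplicities. In Step 2 the list takes its points from $\X_1$. Step 3 is unchanged.

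Kantorovich duality holds for pseudometrics, so Section A.4 gives an estimator $R_n$ with values in $\mathcal I$ that is $C_0/n$-Lipschitz for $d$. Its expected error is at most $C\eps$ under every distribution on $\X_0$. Every pattern occurs in $\X_0^n$, so $R_n$ defines a rank statistic on $\mathbb R^p$.

Finally, let $F$ be arbitrary. In the coordinate with marginal distribution function $F^{(j)}$, apply the nondecreasing map
\[
t\mapsto\left\lfloor Q\{F^{(j)}(t-)+F^{(j)}(t)\}/2\right\rfloor,
\]
and let $F'$ be the resulting distribution on $\X_0$. A level set of this map that contains more than one point has probability at most $2/Q$. So the maps change the pattern of a sample of size $n$ with probability at most $pn^2/Q=n^{-2}$.

By (\ref{range}), the means of $R_m$ under $F$ and $F'$ differ by at most $32m\eps/n^2\le\eps$. Thus $|R(F)-R(F')|\le3\eps$. For the same reason, the expected error of $R_n$ under $F$ exceeds that under $F'$ by at most $4\eps$. \qed

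\end{document}
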